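\documentclass{article}
\usepackage[a4paper, total={5.5in, 8.3in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\Var}{Var}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorembis}{Theorem 1bis}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\rule{\linewidth}{0.4pt}\\ \textbf{\textsc{SignSGD}: A Short Proof of Tolerance to Byzantine Adversaries}\\ \rule{\linewidth}{0.4pt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \textsc{SignSGD} with majority vote, several devices train a model by voting on the sign of each coordinate of the gradient. Akoun and Meyer stated a convergence rate for this algorithm when some devices are Byzantine and the gradient noise has bounded variance. We give a short and self-contained proof of their theorem, with smaller constants. We bound the expected outcome of the vote directly, by pairing each defeat with the victory of the same margin. The proof needs neither Cantelli's nor Gauss's inequality. It also avoids a lemma of the original argument which can fail for asymmetric noise.
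\end{abstract}

\section{Introduction}

When a model is trained on many devices, a server has to combine messages that it cannot verify. If it averages gradients, a single corrupted worker can move the model anywhere. In \textsc{SignSGD} with majority vote, due to Bernstein et al.~\cite{bernstein18}, each worker has one ballot per coordinate, and this limits the harm that it can do.

\medskip

Bernstein et al.~\cite{bernstein19} proved convergence against adversaries that do not observe the other workers, provided that the noise is unimodal and symmetric. Akoun and Meyer~\cite{akoun} stated a rate with both restrictions removed: the adversaries may see everything and collude, and the noise may have any shape. The noise term of their rate still decreases like $1/\sqrt{M}$ with the number $M$ of workers.

\medskip

We first recall their theorem and the existing arguments. We then prove it from one elementary observation, namely that binomial probabilities increase up to the mean. The only standard inequalities that we use are Chebyshev's and $\E|X| \leq \sqrt{\E X^2}$.

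\section{Previous work}

We minimize $f : \mathbb{R}^d \to \mathbb{R}$ from a point $x_0$, and we write $f_0 = f(x_0)$ and $g_k = \nabla f(x_k)$. At iteration $k$, each healthy worker averages $n$ stochastic gradients at $x_k$ into an estimate $\widetilde{g}_k$ of its own, and sends $\sg(\widetilde{g}_k)$. The server adds up the $M$ messages into a vector $V_k$, and the model becomes
\begin{equation}\label{eq:algo}
  x_{k+1} = x_k - \eta \sg(V_k), \qquad \eta > 0.
\end{equation}
This is Algorithm 1 of \cite{akoun} without momentum or weight decay. Signs are taken coordinate by coordinate, and $\sg(0) = 0$ as in \cite[Section 4]{akoun}.

\subsection{Assumptions}

The three assumptions are those of \cite{bernstein18,akoun}.

\begin{assumption}[Lower bound]
The objective satisfies $f \geq f^*$ on $\mathbb{R}^d$.
\end{assumption}

\begin{assumption}[Smoothness]
There is a vector $L \in [0,\infty)^d$ such that, for all $x$ and $y$,
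\[
  |f(y) - f(x) - \langle \nabla f(x), y - x \rangle| \leq \frac{1}{2} \sum_i L_i (y_i - x_i)^2 .
\]
\end{assumption}

\begin{assumption}[Variance bound]
Calls to the stochastic gradient oracle at $x$ return independent copies of a random vector with mean $\nabla f(x)$, whose $i$-th coordinate has variance at most $\sigma_i^2$. We write $\sigma = (\sigma_1, \dots, \sigma_d) \in [0,\infty)^d$.
\end{assumption}

\subsection{Byzantine adversaries}

\begin{definition}[Byzantine adversaries]
A Byzantine worker sends a vector of signs of its choice. This choice may depend on the true gradient, on the past and on the current estimates of all workers, and it may be made jointly with the other Byzantine workers.
\end{definition}

\begin{definition}[Accuracy]
The healthy workers have accuracy $p \in (\frac12, 1]$ if, whenever $g_{k,i} \neq 0$, the event $\sg(\widetilde{g}_{k,i}) = \sg(g_{k,i})$ has probability at least $p$ given the past.
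\end{definition}

In \cite{akoun} this probability is treated as a constant equal to $p$. \textbf{Definition 2} contains that case, and also lets the probability vary with the iteration and the coordinate.

\begin{theorem}[Akoun and Meyer {\cite[Theorem 2bis]{akoun}}]
Under \textbf{Assumptions 1 to 3}, perform $K$ iterations of \eqref{eq:algo} with
\[
  \eta = \sqrt{\frac{f_0 - f^*}{\|L\|_1 K}}, \qquad n = K .
\]
Suppose that $\alpha M$ workers are Byzantine, that the others have accuracy $p$, and that $\alpha < 1 - \frac{1}{2p}$. Then, with $N = K^2$ oracle calls per worker,
\[
  \left[ \frac{1}{K} \sum_{k=0}^{K-1} \E \|g_k\|_1 \right]^2
  \leq \frac{4}{\sqrt{N}} \left[ \frac{1}{2\sqrt{2}} \, \frac{1}{p(1-\alpha) - \frac12} \, \frac{\|\sigma\|_1}{\sqrt{M}} + \sqrt{\|L\|_1 (f_0 - f^*)} \right]^2 .
\]
\end{theorem}

The argument of \cite{akoun} follows the plan of \cite{bernstein19}. It bounds the probability that the vote fails by Cantelli's inequality, relaxes the result with $1 + x^2 \geq 2x$, inserts an estimate for a single worker, and refers to \cite{bernstein19} to turn the failure probability into a rate.

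\medskip

The estimate for a single worker \cite[Lemma 1bis]{akoun} says that a sign is wrong with probability at most $1/(2S^2)$, where $S$ is the absolute mean divided by the standard deviation. This holds for symmetric noise, but not in general. An estimate equal to $9$ with probability $\frac{9}{10}$ and to $-1$ otherwise has mean $8$ and variance $9$, so that $1/(2S^2) = \frac{9}{128} < \frac{1}{10}$. With Chebyshev's bound $1/S^2$ in its place, the argument yields the constant $\frac12$ instead of $\frac{1}{2\sqrt2}$.

\medskip

Mengoli et al.~\cite{mengoli} later treated Byzantine adversaries along the same plan. They assume unimodal symmetric noise, and their estimate for a single worker rests on Gauss's inequality and a case analysis.

\section{A direct proof for Byzantine adversaries}

The decrease of $f$ is governed by the expected sign of the vote, so we work with that quantity, as Safaryan and Richt\'arik~\cite{safaryan} do in the absence of adversaries. The following lemma adapts a classical idea, which goes back to Gauss: tail bounds improve where a distribution is monotone. Its closest relatives are the halved Markov inequalities of Huber~\cite{huber18,huber21}.

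\begin{lemma}
Let $Z$ be a binomial random variable, $M$ an integer and $Y = Z - \frac{M}{2}$. If $D = \E Y$ is positive, then $D \, \E \sg(Y) \geq \E \min(Y, D)$.
\end{lemma}

\begin{proof}
Let $Z$ have $H$ trials, each failing with probability $q$. Its probabilities are non-decreasing up to the mean, since for integers $1 \leq z \leq H(1-q)$,
\[
  \Pb(Z = z-1) = \frac{zq}{(H-z+1)(1-q)} \, \Pb(Z = z) \leq \Pb(Z = z).
\]
For $0 < y < D$, the points $\frac{M}{2} \pm y$ lie below the mean, and either both or neither are integers. Hence $\Pb(Y = y) \geq \Pb(Y = -y)$. Now the function $h(y) = D \sg(y) - \min(y, D)$ is odd on $(-D, D)$ and non-negative outside this interval. Therefore
\[
  \E \, h(Y) \geq \sum_{y \in \frac12 \mathbb{Z},\ 0 < y < D} (D - y) \big[ \Pb(Y = y) - \Pb(Y = -y) \big] \geq 0 . \qedhere
\]
\end{proof}

We can now prove the theorem, in a slightly stronger form. The comparison with a binomial count is taken from \cite{akoun}, and the final summation from \cite{bernstein18}.

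\begin{theorembis}
Under the hypotheses of \textbf{Theorem 1}, let $r = p(1-\alpha)$, so that $\frac12 < r \leq 1$. Then
\begin{equation}\label{eq:main}
  \frac{1}{K} \sum_{k=0}^{K-1} \E \|g_k\|_1
  \leq \frac{1}{\sqrt{K}} \left[ \frac{\sqrt{r}}{2r - 1} \, \frac{\|\sigma\|_1}{\sqrt{M}} + \frac{3}{2} \sqrt{\|L\|_1 (f_0 - f^*)} \right].
\end{equation}
\end{theorembis}

\noindent Increasing $\sqrt{r}$ to $\sqrt{2}$ and $\frac32$ to $2$, then squaring, gives exactly \textbf{Theorem 1}.

\begin{proof}
Condition on the past at the start of iteration $k$, and fix a coordinate $i$ with $g = g_{k,i} \neq 0$. Let $q \leq 1-p$ be the probability that a healthy worker does not send $\sg(g)$. When this happens its estimate is off by at least $|g|$, so Chebyshev's inequality gives $g^2 q \leq \sigma_i^2 / K$.

Let $Z$ be the number of healthy workers that do send $\sg(g)$. It is binomial, with mean $\rho M$ and variance $\rho M q$, where $\rho = (1-\alpha)(1-q) \geq r$. Thus $Y = Z - \frac{M}{2}$ has mean $D = (\rho - \frac12) M > 0$. Whatever the other $M - Z$ workers send, we have $\sg(g) V_{k,i} \geq Z - (M - Z) = 2Y$. Consequently,
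\begin{align*}
  \E [\, g \sg(V_{k,i}) ]
  &\geq |g| \, \E \sg(Y) && \text{($\sg$ is odd and monotone)} \\
  &\geq \frac{|g|}{D} \, \E \min(Y, D) && \text{(\textbf{Lemma 1})} \\
  &= |g| - \frac{|g|}{2D} \, \E |Y - D| && \min(a,b) = \tfrac{a + b - |a-b|}{2} \\
  &\geq |g| - \frac{\sqrt{\rho}}{2\rho - 1} \, \frac{|g| \sqrt{q}}{\sqrt{M}} && \E|Y - D| \leq \sqrt{\Var Y} \\
  &\geq |g| - \frac{\sqrt{r}}{2r - 1} \, \frac{\sigma_i}{\sqrt{MK}} && g^2 q \leq \sigma_i^2/K, \ \rho \geq r,
\end{align*}
where the last line uses that $(2\rho-1)/\sqrt{\rho} = 2\sqrt{\rho} - 1/\sqrt{\rho}$ increases with $\rho$. The resulting inequality is trivially true when $g = 0$.

By \textbf{Assumption 2},
\[
  \eta \, \langle g_k, \sg(V_k) \rangle \leq f(x_k) - f(x_{k+1}) + \frac{\eta^2}{2} \|L\|_1 .
\]
Take expectations, which are finite because each $x_k$ takes finitely many values, and apply the previous inequality to every coordinate. Summing over $k$, dividing by $\eta K$ and using $f(x_K) \geq f^*$, we obtain
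\[
  \frac{1}{K} \sum_{k=0}^{K-1} \E \|g_k\|_1
  \leq \frac{\sqrt{r}}{2r - 1} \, \frac{\|\sigma\|_1}{\sqrt{MK}} + \frac{f_0 - f^*}{\eta K} + \frac{\eta \|L\|_1}{2} .
\]
With the prescribed value of $\eta$, this is \eqref{eq:main}.
\end{proof}

\begin{remark}
The inequality $\sg(g) V_{k,i} \geq 2Y$ holds for every outcome. We therefore never need to identify a strongest attack, nor to suppose that the adversaries follow one.
\end{remark}

\begin{remark}
The noise term of \eqref{eq:main} is the one in the statement of \cite[Theorem 3.7]{mengoli}, where the noise is assumed unimodal and symmetric. We do without this assumption because the monotonicity in \textbf{Lemma 1} is a property of the vote count, which is binomial whatever the noise may be.
\end{remark}

\begin{remark}
In \eqref{eq:algo}, a tie leaves the coordinate unchanged. We account for this exactly, through $h(0) = 0$, whereas \cite{akoun} counts a tie as a failure. The same proof applies if the server breaks ties with a fair coin. For odd $M$ it applies to any tie-breaking rule, since $Y$ never vanishes.
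\end{remark}

\section{Conclusion}

The rate of Akoun and Meyer holds without any symmetry of the noise, and with smaller constants than stated. One pairing of binomial probabilities replaces the tail bound for the vote, and Chebyshev's inequality is then enough for a single worker.

The condition $p(1-\alpha) > \frac12$ belongs to the theorem, and it can be restrictive when a coordinate of the gradient is small compared with the noise. Two other works are useful complements. Paz et al.~\cite{paz} prove convergence for every $\alpha < \frac12$ with no condition on $p$, by bounding the indicator of a wrong vote by a multiple of the fraction of healthy workers in error. The expectation of that bound is at least the error probability of one worker, so it does not produce the factor $1/\sqrt{M}$ of \textbf{Theorem 1}. Jin et al.~\cite{jin} use randomized signs to treat workers with heterogeneous data, a setting that \textbf{Assumption 3} excludes.

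\begin{thebibliography}{9}

\bibitem{bernstein18}
Jeremy Bernstein, Yu-Xiang Wang, Kamyar Azizzadenesheli and Anima Anandkumar. \textit{signSGD: Compressed Optimisation for Non-Convex Problems}. 2018. arXiv:1802.04434.

\bibitem{bernstein19}
Jeremy Bernstein, Jiawei Zhao, Kamyar Azizzadenesheli and Anima Anandkumar. \textit{signSGD with Majority Vote is Communication Efficient and Fault Tolerant}. 2019. arXiv:1810.05291.

\bibitem{akoun}
Jason Akoun and S\'ebastien Meyer. \textit{SignSGD: Fault-Tolerance to Blind and Byzantine Adversaries}. 2022. arXiv:2202.02085.

\bibitem{mengoli}
Emanuele Mengoli, Luzius Moll, Virgilio Strozzi and El-Mahdi El-Mhamdi. \textit{On the Byzantine Fault Tolerance of signSGD with Majority Vote}. 2025. arXiv:2502.19170.

\bibitem{safaryan}
Mher Safaryan and Peter Richt\'arik. \textit{Stochastic Sign Descent Methods: New Algorithms and Better Theory}. 2019. arXiv:1905.12938.

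\bibitem{huber18}
Mark Huber. \textit{Halving the Bounds for the Markov, Chebyshev, and Chernoff Inequalities Using Smoothing}. 2018. arXiv:1803.06361.

\bibitem{huber21}
Mark Huber. \textit{Tail Inequalities for Restricted Classes of Discrete Random Variables}. 2021. arXiv:2101.03452.

\bibitem{paz}
Hallison Paz, Arthur Danjou and El Mahdi El Mhamdi. \textit{Robust Binary-Compressed Communication in Distributed Learning and the Optimality of SignSGD}. 2026. arXiv:2612.02170.

\bibitem{jin}
Richeng Jin, Yufan Huang, Xiaofan He, Huaiyu Dai and Tianfu Wu. \textit{Stochastic-Sign SGD for Federated Learning with Theoretical Guarantees}. 2020. arXiv:2002.10940.

\end{thebibliography}

\end{document}
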